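# Individualized Treatment Rules for Multivariate Survival Outcomes without Complete Cases: Exact Dimension-Free Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nonparametric analysis of a joint survival probability relies on patients who are followed on every endpoint. With many endpoints there may be no such patients. We determine what can be learned when each endpoint is censored early with probability at most $\epsilon\le1/2$, with no restriction on the number of endpoints or on the dependence among them. If censoring is independent of failure, joint survival is identified up to an interval of length $2^{1-1/\epsilon}$, and this is exact when $1/\epsilon$ is an integer. The exact worst-case length is $2\epsilon^2/(1-\epsilon+2\epsilon^2)$ under coarsening at random and $\epsilon$ under unrestricted censoring. Explicit bounded scores attain all three limits. They yield stochastic treatment rules whose regret exceeds the exact minimax limit by a root-$n$ term that is free of the number of endpoints.

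## 1 Introduction

Ren, Cui and Su (2026) learn individualized treatment rules (ITRs) that maximize the probability of surviving on two right-censored endpoints. They use parametric margins and a parametric copula, and they leave the nonparametric problem open. Their positivity condition is *marginal*: it concerns one endpoint at a time. Their further assumption that the two censoring times are conditionally independent is what guarantees patients who are followed on both endpoints.

Independence among censoring times is hard to defend, because endpoints share visits, devices and data sources. Without it, ten endpoints that are each censored in 10% of patients can leave nobody with complete follow-up. Inverse weighting of complete cases is then impossible, and it appears that a model must supply the missing information.

We show that almost no information is missing. In this example joint survival is determined to within $0.002$, and the same is true with a million endpoints. The table gives the exact worst-case length of the identified interval.

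| Censoring mechanism | Length | $\epsilon=0.2$ | $\epsilon=0.1$ | $\epsilon=0.05$ |
|---|---|---|---|---|
| Unrestricted | $\epsilon$ | 0.2 | 0.1 | 0.05 |
| Coarsening at random | $2\epsilon^2/(1-\epsilon+2\epsilon^2)$ | 0.091 | 0.022 | 0.0052 |
| Independent of failures | $2^{1-1/\epsilon}$ | 0.063 | 0.0020 | 0.0000019 |

The paper makes three contributions.

- **Exact identification limits.** We prove the three formulas (Theorem 5.3). Independent censoring and coarsening at random give the same likelihood for the failure law, yet their identifying power differs exponentially. The key step is a positivity property of inclusion–exclusion series (Lemma A.1).
- **Recensoring scores.** Censoring each record again and extrapolating gives a score in $[-1,1]$ whose worst-case bias is the smallest possible (Theorem 5.2).
- **Minimax treatment rules.** With $K+1$ treatments, the limiting minimax regret is exactly $K/(K+1)$ times the length in the table (Theorem 5.5). We also cover unknown censoring laws and black-box predictions (Theorem 5.6).

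## 2 Related work

**Multivariate Survival Analysis**

Dabrowska (1988) and van der Laan (1996) estimate the joint survival function at points where joint follow-up has positive probability. Daniel and Tsiatis (2013) use partly observed components of a composite endpoint to gain efficiency. Coarsening at random is due to Heitjan and Rubin (1991). We use the general formulation and a uniqueness argument of Gill, van der Laan and Robins (1997). Our extremal mechanism is a weighted cover of the kind studied by Gill and Grünwald (2008).

We allow joint follow-up to have probability zero.

**Population Recovery and Overlapping Marginals**

The closest earlier work is lossy population recovery (Dvir et al., 2012; Moitra and Saks, 2013). There one estimates the probability of a binary string when coordinates are erased *independently of one another*. Polyanskiy, Suresh and Wu (2017) obtained dimension-free rates, using generating functions and the duality between linear scores and two-point lower bounds. We borrow that outlook. Their reduction to a binomial count fails for dependent erasures, and Lemma A.1 replaces it.

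Marginal positivity identifies all marginals of order below $1/\epsilon$. By Linial and Nisan (1990), those alone say almost nothing about joint survival once the number of endpoints far exceeds $\epsilon^{-2}$.

**Partial Identification and Treatment Choice**

Bounds of order $\epsilon$ under unrestricted missingness go back to Peterson (1976) and Manski (1989); Tabri (2026) gives a recent multivariate treatment. The first row of our table is an elementary bound of this type, included for comparison. Manski (2007) and Stoye (2007) showed that randomizing treatment lowers regret under partial identification. Kitagawa and Tetenov (2018) proved root-$n$ regret bounds for identified values.

**Prediction-Powered Estimation**

Our use of predictions follows Robins, Rotnitzky and Zhao (1994) and Angelopoulos et al. (2023), with a trust weight as in Ren, Cui and Su (2026). Adding noise and extrapolating is the idea of Cook and Stefanski (1994).

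## 3 Preliminary

### 3.1 Model and assumption

A trial has covariates $X$, treatment $A\in\{0,\dots,K\}$ and $d$ endpoints. Follow-up of endpoint $j$ ends at a horizon $t_j^*>0$, so its censoring time satisfies $C_j\in[0,t_j^*]$. We code survival past the horizon as $T_j=\infty$. Thus
$$T\in\mathcal T=\prod_{j=1}^d\big((0,t_j^*]\cup\{\infty\}\big),$$
and joint survival is the event $T=\boldsymbol\infty:=(\infty,\dots,\infty)$. We observe $n$ independent copies of $(X,A,Y,\Delta)$, where $Y_j=\min(T_j,C_j)$ and $\Delta_j=I(T_j\le C_j)$. Inequalities between vectors are coordinatewise.

Let $F_{x,a}$ be the law of the potential outcome $T(a)$ given $X=x$. It is unrestricted. The *mechanism* $G_{x,a}(\cdot\mid\tau)$ is the law of $C$ given $(X,A,T)=(x,a,\tau)$. We drop $(x,a)$ when it is fixed.

**Assumption 3.1.**

(i) Consistency and randomization: $T=T(A)$, and $A$ is independent of $(X,T(0),\dots,T(K))$, with known $\kappa_a=P(A=a)\ge\kappa>0$.

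(ii) Marginal positivity: for a known $\epsilon\in(0,1/2]$, we have $G_{x,a}(c_j<t_j^*\mid\tau)\le\epsilon$ for all $j,x,a,\tau$.

A record $(y,\delta)$ is *compatible* with $\tau$ if $\tau_j=y_j$ when $\delta_j=1$ and $\tau_j>y_j$ when $\delta_j=0$. We consider three nested classes of mechanisms satisfying (ii).

- **IND** (independent censoring): $G(\cdot\mid\tau)$ does not depend on $\tau$. The coordinates of $C$ may depend on one another arbitrarily.
- **CAR** (coarsening at random): for all $\tau,\tau'$, the laws of $(Y,\Delta)$ given $T=\tau$ and given $T=\tau'$ agree on the records compatible with both.
- **ANY**: there is no further restriction.

IND is the $d$-endpoint counterpart of the censoring condition in Assumption 5.1(iii) of Ren, Cui and Su (2026).

### 3.2 Optimal individualized treatment rule

Write $S_a(x)=F_{x,a}(\boldsymbol\infty)$. A stochastic policy $p$ maps $x$ to a probability vector on the treatments, and its value is $V(p)=E\langle p(X),S(X)\rangle$. We identify a rule $D$ with the unit vector $e_{D(x)}$. For a class $\Pi$ of rules, the regret is
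$$\operatorname{Reg}(p)=\sup_{D\in\Pi}V(D)-V(p).$$

Let $Q_{F,G}$ be the law of $(Y,\Delta)$ under $(F,G)$. The *identification width* of a class $\mathcal M$ is
$$W_{\mathcal M}(d,\epsilon)=\sup\big\{|F(\boldsymbol\infty)-F'(\boldsymbol\infty)|:\ Q_{F,G}=Q_{F',G'},\ G,G'\in\mathcal M\big\}.$$
The mechanism is unknown in this definition. We set
$$\omega_{\rm IND}=2^{1-1/\epsilon},\qquad \omega_{\rm CAR}=\frac{2\epsilon^2}{1-\epsilon+2\epsilon^2},\qquad \omega_{\rm ANY}=\epsilon .$$

## 4 Estimation procedure

### 4.1 Recensoring scores for joint survival

Let $\tau^c$ be the vector with $\tau^c_j=\tau_j$ if $\tau_j\le c_j$ and $\tau_j^c=\infty$ otherwise. The vector of observed failures $Z=T^C$ is a function of $(Y,\Delta)$. Put $f(\tau)=I(\tau=\boldsymbol\infty)$ and define the *recensoring operator*
$$(\mathsf Rh)(\tau)=\int h(\tau^c)\,G(dc\mid\tau)=E[h(Z)\mid T=\tau].$$
We seek a bounded score $\Gamma$ for which $\mathsf R\Gamma$ is uniformly close to $f$.

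For IND, suppose that $m=1/\epsilon$ is an integer; otherwise first increase $\epsilon$ to $1/\lfloor1/\epsilon\rfloor$. Define
$$\mathsf L_i=\mathsf I+\frac mi(\mathsf R-\mathsf I),\qquad w_b=\frac{(-1)^b}{2^m\binom{m-1}{b}}\sum_{i=b+1}^m\binom mi\quad(0\le b<m),\qquad w_m=0,$$
where $\mathsf I$ is the identity. The score is
$$\Gamma_{\rm IND}=\sum_{b=0}^{m-1}(w_b-w_{b+1})\,\mathsf L_b\cdots\mathsf L_1f. \tag{1}$$
It is a linear combination of the functions $\mathsf R^kf$ with $k<m$, and the coefficients depend only on $m$. Here $\mathsf R^kf(Z)$ is the probability that $k$ fresh censoring vectors together hide every observed failure.

For the other classes, put $g(\boldsymbol\infty)=0$ and $g(\tau)=G(c<\tau\mid\boldsymbol\infty)$ for $\tau\neq\boldsymbol\infty$. Define
$$\Gamma_{\rm CAR}=(1-\omega_{\rm CAR})\Big(f-\frac{g}{1-\epsilon}\Big)+\frac{\omega_{\rm CAR}}2,\qquad \Gamma_{\rm ANY}=f-\frac\epsilon2. \tag{2}$$
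Each score uses at most $G(\cdot\mid\boldsymbol\infty)$, the censoring law of event-free patients.

Given scores $\Gamma_{x,a}$, predicted failure laws $\hat F_{x,a}$ and a trust weight $\lambda\in[0,1]$, form the pseudo-outcomes
$$\psi_a=\lambda\hat F_{X,a}(\boldsymbol\infty)+\frac{I(A=a)}{\kappa_a}\Big\{\Gamma_{X,a}(Z)-\lambda\int\Gamma_{X,a}(\tau^C)\,\hat F_{X,a}(d\tau)\Big\}. \tag{3}$$
With $\lambda=0$ this needs only $(X,A,Y,\Delta)$. With $\lambda>0$ it needs $C$ to be *recorded*, meaning that the end of follow-up is known even after a failure.

**Remark 4.1 (Unknown censoring law).** Under IND there are two options.

(a) Compute (1) from a working law $\hat G_{x,a}$ that satisfies Assumption 3.1(ii).

(b) Suppose that $C$ is recorded and $G_{x,a}$ does not depend on $x$. Hold out $N$ censoring vectors in each arm, and form disjoint folds of sizes $N_i=\lfloor N/(2i^2)\rfloor$ for $1\le i<m$. In the factor $\mathsf L_i$ of (1), replace $G$ by the empirical law of fold $i$.

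### 4.2 Optimal decision distribution learning

For a penalty $\omega\in[0,1]$, let
$$\hat p\in\operatorname*{argmax}_{p\in\operatorname{conv}\Pi}\ \mathbb P_n\Big[\langle p(X),\psi\rangle-\frac\omega2\|p(X)\|_2^2\Big], \tag{4}$$
where $\mathbb P_n$ is the sample mean. On the sample, this maximizes a concave function over a polytope. For unrestricted policies the solution is the sparsemax map of Martins and Astudillo (2016). Setting $\omega$ equal to the identification width gives the minimax amount of randomization.

### 4.3 Algorithm

**Algorithm 1** (ITR learning by recensoring)

*Input:* the data, $\epsilon$, the class $\mathcal M$, and optionally $(\hat F,\lambda)$.

1. Compute the scores (1) or (2), using Remark 4.1 if needed.
2. Compute the pseudo-outcomes (3).
3. Solve (4), with $\omega$ as in Theorem 5.5 or 5.6.

*Output:* treat a patient with covariates $x$ by drawing from $\hat p(x)$.

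## 5 Theoretical properties

### 5.1 Assumptions

Assumption 3.1 holds throughout. The regret bounds also need the following.

**Assumption 5.1 (Policy class).** The class $\Pi$ is countable and contains the constant rules. For each $a$, the sets $\{x:D(x)=a\}$, $D\in\Pi$, have VC dimension at most $v$, where $v\ge1$.

This covers rules given by the largest output of a ReLU network with fixed architecture and rational weights. Below, $M$ denotes a constant that depends only on $K$ and $\kappa$.

### 5.2 Exact identification limits

**Theorem 5.2 (Bias of the scores).** *Let $\mathcal M$ be one of the three classes, with $1/\epsilon$ an integer in the case of IND. For every $d$, every $G\in\mathcal M$ and every $\tau$,*
$$|\Gamma_{\mathcal M}(\tau)|\le1,\qquad |\mathsf R\Gamma_{\mathcal M}(\tau)-f(\tau)|\le\omega_{\mathcal M}/2 .$$

The mean of $\Gamma_{\rm IND}(Z)$ over $n$ patients therefore estimates joint survival with mean absolute error at most $2^{-1/\epsilon}+n^{-1/2}$, in every dimension. Our main result shows that none of the three bias bounds can be lowered.

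**Theorem 5.3 (Identification widths).** *Let $0<\epsilon\le1/2$.*

*(i) For every $d$, we have $W_{\rm IND}(d,\epsilon)\le2^{1-1/\epsilon}$. Equality holds if $1/\epsilon$ is an integer and $d\ge1/\epsilon$. The width is zero if $d<1/\epsilon$.*

*(ii) $\displaystyle\sup_dW_{\rm CAR}(d,\epsilon)=\frac{2\epsilon^2}{1-\epsilon+2\epsilon^2}$.*

*(iii) $\sup_dW_{\rm ANY}(d,\epsilon)=\epsilon$.*

For $\epsilon=1/m$, the width under independent censoring jumps from zero to $2^{1-m}$ at $d=m$ and never grows again. For other $\epsilon$, monotonicity in $\epsilon$ shows that (i) is sharp within a factor of two.

Rare complete cases do not remove these limits in practice. Adding complete follow-up with probability $o(1/n)$ changes the law of the sample by $o(1)$ in total variation.

Part (i) also bounds the diameter of a Fréchet class with overlapping marginals.

**Corollary 5.4.** *Let $J$ be a random subset of $\{1,\dots,d\}$ with $P(j\in J)\ge1-\epsilon$ for all $j$. Suppose that two laws on $\mathbb R^d$ have the same marginal on every set in the support of $J$. Then their probabilities of any measurable product set differ by at most $2^{1-1/\epsilon}$. In particular, so do their distribution functions.*

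### 5.3 Regret of the learned policy

Let $\mathcal R_n(\mathcal M,d)=\inf_{\hat p}\sup E\operatorname{Reg}(\hat p)$. The supremum is over all trials with mechanisms in $\mathcal M$. The infimum is over all learners that see the data and know $G_{x,a}(\cdot\mid\boldsymbol\infty)$.

**Theorem 5.5 (Minimax regret).** *Under Assumption 5.1, for each $\mathcal M$ as in Theorem 5.2 and every $n$,*
$$\frac K{K+1}\,\omega_{\mathcal M}\ \le\ \sup_d\mathcal R_n(\mathcal M,d)\ \le\ \frac K{K+1}\,\omega_{\mathcal M}+M\sqrt{\frac vn}.$$
*Algorithm 1 with $\lambda=0$ and $\omega=\omega_{\mathcal M}$ attains the upper bound. For IND the lower bound holds at every $d\ge1/\epsilon$.*

We now drop knowledge of the censoring law. Let $\|\cdot\|_1$ be the total variation norm, so that a probability law has norm one.

**Theorem 5.6 (Unknown censoring and predictions).** *Suppose that Assumption 5.1 holds, the mechanisms are in IND, and $\epsilon=1/m$.*

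*(i) In the setting of Remark 4.1(b), let $N\ge4m^3$, $\lambda=0$ and $\omega=2^{1-m}$. Then*
$$E\operatorname{Reg}(\hat p)\le\frac K{K+1}2^{1-m}+M\Big(\sqrt{\frac vn}+\frac1{\sqrt N}\Big).$$

*(ii) In the setting of Remark 4.1(a), let $\hat F$ and $\hat G$ be fixed. Suppose that $\|F_{x,a}-\lambda\hat F_{x,a}\|_1\le\gamma\le2$ for all $(x,a)$, and take $\omega=\gamma2^{1-m}$. Then*
$$E\operatorname{Reg}(\hat p)\le\gamma\Big\{\frac K{K+1}2^{1-m}+\sum_aE\rho_a(X)\Big\}+M\sqrt{\frac vn},$$
*where, for a constant $M_m$ depending only on $m$,*
$$\rho_a(x)=\min\Big\{\|G_{x,a}-\hat G_{x,a}\|_1,\ M_m\sup_{\sigma\in\mathcal T}\big|(G_{x,a}-\hat G_{x,a})(c<\sigma)\big|\Big\}.$$
*For $\lambda=1$, $\gamma\le1$ and $d\ge m$, there are predictions for which no learner has worst-case regret below $\gamma\frac K{K+1}2^{1-m}$ over these laws, even if $\hat G=G$.*

Part (i) uses no model for either joint law, and $d$ may be arbitrarily larger than $n$. In part (ii), $\gamma=1+\lambda$ is always valid. A good predictor reduces both the identification term and the cost of a wrong censoring model.

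## 6 Conclusion and limitations

**Conclusion** A small censoring probability on each endpoint nearly determines joint survival, however many endpoints there are. The remaining ambiguity is linear, quadratic or exponentially small, according to the censoring assumption. Under independent censoring, a copula model can therefore improve limiting worst-case regret by only an exponentially small amount.

**Limitation** The constant in Theorem 5.3(i) is shown to be exact only for integer $1/\epsilon$. The identification results use only $(Y,\Delta)$, but the model-free rate in Theorem 5.6(i) needs recorded censoring times that do not depend on $X$. We have not determined the width for the subclass of CAR mechanisms that operate in real time. We also do not address the computational cost of Algorithm 1.

## A Appendix

Write $B(\tau)=\{j:\tau_j<\infty\}$ and $\nu h=\int h\,d\nu$.

### A.1 A positivity lemma

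Let $(\Omega,\mu)$ be a finite measure space. Call a finite indexed family $\mathcal H=(H_j)_{j\in B}$ of measurable sets *admissible* if $\mu(H_j)\le1$ for all $j$. Write $H_J=\bigcup_{j\in J}H_j$, and for $|z|<1$ put
$$\Phi_{\mathcal H}(z)=\sum_{J\subseteq B}(-1)^{|J|}(1-z)^{\mu(H_J)}=\sum_{b\ge0}u_b(\mathcal H)z^b .$$
For $c\in\Omega$, let $\mathcal H^{(c)}$ be the subfamily of sets that do not contain $c$.

**Lemma A.1.** *For every admissible family, $u_b(\mathcal H)\ge0$ for all $b$, and $\sum_bu_b(\mathcal H)\le1$. Moreover,*
$$(1-z)\Phi_{\mathcal H}'(z)=\int\{\Phi_{\mathcal H^{(c)}}(z)-\Phi_{\mathcal H}(z)\}\,\mu(dc). \tag{5}$$

To interpret this, note that $\Phi_{\mathcal H}(1-e^{-s})$ is the probability that a Poisson process of intensity $s\mu$ hits every set. For $b$ disjoint sets of measure one, $\Phi_{\mathcal H}(z)=z^b$. The lemma says that any overlapping family behaves like a random number of disjoint sets.

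*Proof.* The integrand in (5) equals
$$-\sum_{J\subseteq B}(-1)^{|J|}I(c\in H_J)(1-z)^{\mu(H_J)}.$$
Integrating term by term gives (5).

Let $\mathcal H+H$ be the family with one more set $H$, and let $\mathcal H/H=(H_j\setminus H)_{j\in B}$. The family $\mathcal H/H$ is admissible. Since $\mu(H\cup H_J)=\mu(H)+\mu(H_J\setminus H)$,
$$\Phi_{\mathcal H}-\Phi_{\mathcal H+H}=(1-z)^{\mu(H)}\,\Phi_{\mathcal H/H}. \tag{6}$$

We prove $u_b\ge0$ by induction on $b$, for all admissible families at once. First, $u_0(\mathcal H)=I(B=\emptyset)\ge0$. Suppose that $u_0,\dots,u_b$ are nonnegative for every admissible family.

Pass from $\mathcal H^{(c)}$ to $\mathcal H$ by adding one set at a time. By (6), the function $(\Phi_{\mathcal H^{(c)}}-\Phi_{\mathcal H})/(1-z)$ is a finite sum of terms
$$(1-z)^{-(1-\mu(H))}\,\Phi_{\mathcal H'}(z),$$
with $\mathcal H'$ admissible and $\mu(H)\le1$. The first factor has nonnegative Taylor coefficients. So does the second, up to order $b$. By (5), the coefficient of $z^b$ in $\Phi'_{\mathcal H}$ is nonnegative. That coefficient is $(b+1)u_{b+1}(\mathcal H)$, which completes the induction.

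In particular, $\Phi\ge0$ on $[0,1)$ for all admissible families. By (6), adding a set cannot increase $\Phi$ there. Hence $\Phi_{\mathcal H}\le\Phi_\emptyset=1$, and letting $z\uparrow1$ gives $\sum_bu_b\le1$. ∎

Now let $G\in\mathrm{IND}$, with $\epsilon$ arbitrary. Take $\mu=G/\epsilon$. To each $\tau$ attach the family $\mathcal H(\tau)$ of sets $H_j=\{c:c_j<\tau_j\}$, $j\in B(\tau)$. It is admissible by marginal positivity, and $\mathcal H(\tau)^{(c)}=\mathcal H(\tau^c)$.

Write $u_b(\tau)=u_b(\mathcal H(\tau))$. Lemma A.1, with coefficients compared in (5), gives
$$u_0=f,\qquad u_b\ge0,\qquad \sum_bu_b\le1,\qquad \mathsf Ru_b=(1-b\epsilon)u_b+(b+1)\epsilon\,u_{b+1}. \tag{7}$$

### A.2 Proof of Theorem 5.2

**IND.** Let $\epsilon=1/m$ and $U_b=u_0+\dots+u_b$. Summing the last identity in (7) gives $(\mathsf R-\mathsf I)U_b=(b+1)u_{b+1}/m$. Therefore
$$\mathsf L_iU_b=\Big(1-\frac{b+1}i\Big)U_b+\frac{b+1}i\,U_{b+1}. \tag{8}$$
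Taking $i=b+1$ shows that $\mathsf L_b\cdots\mathsf L_1f=U_b$. Summation by parts in (1) then gives $\Gamma_{\rm IND}=\sum_{b<m}w_bu_b$. Since $|w_b|\le1$, (7) implies $|\Gamma_{\rm IND}|\le1$.

By (7), with $w_{-1}=0$,
$$\mathsf R\Gamma_{\rm IND}=\sum_{b=0}^m\Big\{\frac{m-b}m\,w_b+\frac bm\,w_{b-1}\Big\}u_b .$$
The coefficient of $u_0$ is $1-2^{-m}$. For $1\le b\le m$, the identities $\binom{m-1}b=\frac{m-b}m\binom mb$ and $\binom{m-1}{b-1}=\frac bm\binom mb$ show that the coefficient is
$$\frac{(-1)^b}{2^m\binom mb}\Big\{\sum_{i>b}\binom mi-\sum_{i\ge b}\binom mi\Big\}=-(-1)^b2^{-m}.$$
Hence
$$\mathsf R\Gamma_{\rm IND}-f=-2^{-m}\sum_{b=0}^m(-1)^bu_b,$$
which is at most $2^{-m}$ in absolute value by (7).

**CAR.** Fix $\tau\ne\boldsymbol\infty$, and put $B=B(\tau)$ and $\pi=g(\tau)\le\epsilon$. Draw $C\sim G(\cdot\mid\tau)$ and $C'\sim G(\cdot\mid\boldsymbol\infty)$ independently. Let $J=\{j\in B:C_j<\tau_j\}$ be the set of hidden failures, and define $J'$ in the same way from $C'$.

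A record with $\delta=0$ that is compatible with $\tau$ is also compatible with $\boldsymbol\infty$. So CAR gives $P(J=B)=P(J'=B)=\pi$. It follows that $\mathsf Rf=f+g$ and
$$\mathsf Rg(\tau)=P(J\ne B,\ J\cup J'=B)=(1-\pi)\pi+\theta,$$
where $\theta=P(J\ne B,\ J'\ne B,\ J\cup J'=B)$.

For each $j\in B$ we have $P(j\in J,\ J\ne B)\le\epsilon-\pi$, and likewise for $J'$. Fix $j_0\in B$. On the event defining $\theta$, one of the two sets contains $j_0$, and the other contains the smallest element of $B$ that the first one misses. By independence, $\theta\le2(\epsilon-\pi)^2$. Thus
$$0\le\mathsf Rg(\tau)-(1-\epsilon)g(\tau)=\pi(\epsilon-\pi)+\theta\le(\epsilon-\pi)(2\epsilon-\pi)\le2\epsilon^2.$$

We may therefore write $\mathsf Rg=(1-\epsilon)g+2\epsilon^2h$, with $0\le h\le1$ and $h(\boldsymbol\infty)=0$. Since $\omega_{\rm CAR}/(1-\omega_{\rm CAR})=2\epsilon^2/(1-\epsilon)$,
$$\mathsf R\Gamma_{\rm CAR}-f=\omega_{\rm CAR}\{\tfrac12-(f+h)\}.$$
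The bias bound follows from $0\le f+h\le1$. The bound $|\Gamma_{\rm CAR}|\le1$ follows from $0\le g\le\epsilon\le1-\epsilon$.

**ANY.** We have $\mathsf Rf(\boldsymbol\infty)=1$. For other $\tau$, we have $0\le\mathsf Rf(\tau)\le\epsilon$, because any one failure is hidden with probability at most $\epsilon$. ∎

### A.3 Proofs of Theorem 5.3 and Corollary 5.4

We first reduce to a common mechanism, following Gill, van der Laan and Robins (1997).

**Lemma A.2.** *If $G,G'\in\mathrm{CAR}$ and $Q_{F,G}=Q_{F',G'}$, then $Q_{F,G}=Q_{F',G}$.*

*Proof.* Let $\bar F=(F+F')/2$ and $\varphi=dF/d\bar F\in[0,2]$. For a record with observed failure set $J=\{j:\delta_j=1\}$, whose complement we write as $-J$, put
$$r(y,\delta)=\frac{E_{\bar F}[\varphi(T)I(T_{-J}>y_{-J})\mid T_J=y_J]}{P_{\bar F}(T_{-J}>y_{-J}\mid T_J=y_J)} .$$
Here we use regular conditional laws and set $0/0=1$.

Every such record is compatible with $(y_J,\infty_{-J})$. So under a CAR mechanism, the record law given $\tau$, restricted to failure set $J$, has $y_J=\tau_J$ and takes the form $I(\tau_{-J}>y_{-J})\,k_J(\tau_J,dy_{-J})$ for some kernel $k_J$. Fubini's theorem gives
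$$Q_{F,G}=r\,Q_{\bar F,G},\qquad Q_{F',G}=(2-r)\,Q_{\bar F,G}.$$
The same identities hold for $G'$, with the same $r$.

Let $Q=Q_{F,G}=Q_{F',G'}$. Then $0<r<2$ holds $Q$-almost surely. With $s=(2-r)/r$, we get $sQ\le Q_{F',G}$ and $s^{-1}Q\le Q_{F,G'}$. Hence $\int(s+s^{-1})\,dQ\le2$, which forces $s=1$ almost surely. So $Q\le Q_{F',G}$, and both are probability laws. ∎

**Upper bounds.** The score $\Gamma_{\rm ANY}$ does not involve the mechanism, so Theorem 5.2 gives $W_{\rm ANY}\le\epsilon$.

For the other classes, Lemma A.2 lets us take $G'=G$. Then $\nu=F-F'$ satisfies $\nu\mathsf Rh=0$ for every bounded $h$. For CAR, Theorem 5.2 gives
$$|\nu f|=|\nu(f-\mathsf R\Gamma_{\rm CAR})|\le\omega_{\rm CAR}.$$

For IND, put $\alpha=1/\epsilon$, which need not be an integer. By (7), $(b+1)\nu u_{b+1}=(b-\alpha)\nu u_b$, so $\nu u_b=(-1)^b\binom\alpha b\nu f$. The binomial series for $2^\alpha$ converges absolutely, and therefore
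$$2^\alpha|\nu f|\le\sum_b\Big|\binom\alpha b\Big|\,|\nu f|=\sum_b|\nu u_b|\le\int\sum_bu_b\,d|\nu|\le2 .$$

Finally, the record $(t^*,0)$ has probability $F(\boldsymbol\infty)\,G(c=t^*)$. If $d\epsilon<1$, then $G(c=t^*)\ge1-d\epsilon>0$, so $\nu f=0$.

**Lower bound for IND.** We use the standard parity example. Let $\epsilon=1/m$ and $d\ge m$. Censor one of the first $m$ endpoints, chosen uniformly, at time zero, and follow all others to their horizons.

Under $F^+$, let the failure set be uniform among the even subsets of $\{1,\dots,m\}$. Under $F^-$, let it be uniform among the odd subsets. Failures occur at the horizon. Any $m-1$ of these failure indicators are independent fair bits under both laws, so the record laws agree. But $F^+(\boldsymbol\infty)=2^{1-m}$ and $F^-(\boldsymbol\infty)=0$.

**Lower bound for ANY.** Let $d\ge1/\epsilon$. Under $F^-$, exactly one uniformly chosen endpoint fails, at its horizon. Let $F^+$ be the mixture with mass $\epsilon$ at $\boldsymbol\infty$ and mass $1-\epsilon$ on $F^-$.

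When $\tau=\boldsymbol\infty$, both mechanisms $G^\pm$ censor one uniformly chosen endpoint at zero. When $\tau$ has exactly one failure, $G^-$ censors that endpoint at zero with probability $\epsilon$. There is no other early censoring. Then $Q_{F^+,G^+}=Q_{F^-,G^-}$, and the survival probabilities differ by $\epsilon$.

**Lower bound for CAR.**

*Step 1: the endpoints.* Fix a rational $\eta\in(0,\epsilon)$. Choose a positive integer $q$ such that $q_0=2\eta q$ and $q_1=\eta q/(1-\eta)$ are integers. Both are less than $q$. Choose integers $\ell>k\ge1$ with
$$\frac{k+1}{\ell-k}=1-2\eta,\qquad \frac1{\ell-k}\le\epsilon-\eta .$$
Arrange $d=2q\ell$ endpoints on two *sides*, each consisting of $q$ *blocks* of $\ell$ endpoints.

A block is *silent* if it has no failure, and *active* otherwise. An endpoint *shows* 0 if it fails at half its horizon, and shows 1 if it fails at its horizon. A word in $\{0,1\}^\ell$ is *upper* if it has $k+1$ ones and *lower* if it has $k$ ones. We use two kinds of failure vector.

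- A *single* has one active block, which shows an upper word.
- A *pair* has one active block on each side. Both show the same word, which is upper or lower.

*Step 2: the mechanism.* A *cell* is a subset of $\mathcal T$ obtained by leaving a nonempty set of *hidden* endpoints free and prescribing all the others. We give weights to three types of cell. Blocks that are not mentioned are prescribed to be silent.

- **Type 0.** Hide $q_0$ blocks on one side. The weight is $\frac12\binom q{q_0}^{-1}$.
- **Type 1.** One block shows a given upper word, and $q_1$ blocks on the opposite side are hidden. The weight is $(1-\eta)\binom q{q_1}^{-1}$.
- **Type 2.** Choose one block on each side and hide the same position in both. On the other $\ell-1$ positions, both show the same given word with exactly $k$ ones. The weight is $1/(\ell-k)$.

Given $\tau$, select each cell containing $\tau$ with probability equal to its weight. Censor the hidden endpoints of the selected cell at zero, and follow the rest to their horizons. With the remaining probability, follow all endpoints to their horizons.

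The record produced by a cell is compatible with exactly the points of that cell, and it has the same probability at all of them. A complete record is compatible with only one point. So the mechanism is CAR, provided that the weights at each $\tau$ sum to at most one and marginal positivity holds. We check both in three cases.

(a) *No side is active.* Only type 0 cells contain $\tau$. Their total weight is one, and each endpoint is hidden with probability $\eta$.

(b) *Exactly one side is active.* Type 0 cells have total weight at most $\eta$ and hide only endpoints on that side. Type 1 cells occur only if $\tau$ is a single. They then have total weight $1-\eta$, hide only opposite endpoints, and hide each with probability $(1-\eta)q_1/q=\eta$. No type 2 cell occurs. At a single, the total weight is exactly one.

(c) *Both sides are active.* No type 0 cell occurs. In a type 1 cell, the prescribed word must lie in the only active block of its side, and all active opposite blocks must be hidden. So each side contributes weight at most $\eta$, and those cells hide only opposite endpoints.

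Type 2 cells containing $\tau$ hide distinct positions of the same two blocks. Each endpoint is therefore hidden with probability at most $\eta+1/(\ell-k)\le\epsilon$.

If two type 2 cells contain $\tau$, the two blocks show the same word and $\tau$ is a pair. The total weight is thus:

- at most $2\eta+1/(\ell-k)\le1$ if $\tau$ is not a pair;
- $2\eta+(k+1)/(\ell-k)=1$ at an upper pair;
- $(\ell-k)/(\ell-k)=1$ at a lower pair.

*Step 3: two indistinguishable laws.* Put $s_1=\{q_0\binom\ell{k+1}\}^{-1}$ and $s_2=s_1/q_1$. Let the signed measure $\nu$ put mass $1$ at $\boldsymbol\infty$, mass $-s_1$ at each single, mass $s_2$ at each upper pair, and mass $-s_2$ at each lower pair. The support points in each cell are as follows.

- A type 0 cell contains $\boldsymbol\infty$ and $q_0\binom\ell{k+1}$ singles.
- A type 1 cell contains one single and $q_1$ upper pairs.
- A type 2 cell contains one upper pair and one lower pair.

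So $\nu$ vanishes on every cell. The weights sum to one at every support point, so complete records never occur there. The positive and negative parts of $\nu$ therefore induce the same measure on records. In particular they have the same total mass, which is
$$1+q^2\binom\ell{k+1}s_2=1+\frac{q^2}{q_0q_1}=1+\frac{1-\eta}{2\eta^2}.$$
Normalizing them gives laws $F^\pm$ with equal record laws and
$$F^+(\boldsymbol\infty)-F^-(\boldsymbol\infty)=\frac{2\eta^2}{1-\eta+2\eta^2}.$$
Letting $\eta\uparrow\epsilon$ completes the proof. ∎

**Proof of Corollary 5.4.** Fix a product set. Put $T_j=\infty$ if coordinate $j$ lies in the $j$th factor, and $T_j=t_j^*$ otherwise. Draw $J$ independently and put $C_j=t_j^*I(j\in J)$. The two laws then give the same record law, and Theorem 5.3(i) applies. ∎

### A.4 Proofs of Theorems 5.5 and 5.6

We use a standard maximal inequality (van der Vaart and Wellner, 1996, Theorems 2.6.4 and 2.14.1). For a countable class of sets $H$ with VC dimension at most $v$, and any square-integrable $\xi$,
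$$E\sup_H|(\mathbb P_n-\mathbb P)\,\xi I_H|\le M_0\|\xi\|_{L^2}\sqrt{v/n}, \tag{9}$$
where $M_0$ is universal and $\mathbb P$ is the population mean. The same bound holds for intersections of two sets from the class, since their covering numbers multiply.

**Lemma A.3.** *Let $\psi$ be a fixed square-integrable function of one observation, and put $\beta_a(x)=E[\psi_a\mid X=x]-S_a(x)$. The solution of (4) satisfies*
$$E\operatorname{Reg}(\hat p)\le\frac K{K+1}\omega+\sum_aE\big(|\beta_a(X)|-\tfrac\omega2\big)_++2M_0\sqrt{\frac vn}\sum_a\big(1+\|\psi_a\|_{L^2}\big).$$

*Proof.* The first-order condition for (4) gives $\mathbb P_n\langle e_D-\hat p,\psi-\omega\hat p\rangle\le0$ for every $D\in\Pi$. Let
$$\zeta=\sup_{D\in\Pi,\ p\in\operatorname{conv}\Pi}\big|(\mathbb P_n-\mathbb P)\langle e_D-p,\psi-\omega p\rangle\big| .$$
Expanding $p$ as a convex combination of rules gives
$$\zeta\le2\sum_a\Big\{\sup_D|(\mathbb P_n-\mathbb P)\psi_aI(D=a)|+\sup_{D,D'}|(\mathbb P_n-\mathbb P)I(D=D'=a)|\Big\}.$$
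By (9), $E\zeta$ is at most the last term of the claimed bound.

Pointwise, the coordinates of $e_D-\hat p$ lie in $[-1,1]$, and their absolute values sum to $2(1-\langle e_D,\hat p\rangle)$. Hence
$$\begin{aligned}V(D)-V(\hat p)&=\mathbb P\langle e_D-\hat p,\psi-\beta\rangle\\&\le\zeta+\omega\,\mathbb P\langle e_D-\hat p,\hat p\rangle+\omega\,\mathbb P(1-\langle e_D,\hat p\rangle)+\sum_a\mathbb P\big(|\beta_a|-\tfrac\omega2\big)_+ .\end{aligned}$$
The two middle terms sum to $\omega\,\mathbb P(1-\|\hat p\|_2^2)$, which is at most $\omega K/(K+1)$. ∎

**Proof of Theorem 5.5.** With $\lambda=0$, Theorem 5.2 gives $|\psi_a|\le1/\kappa$ and $|\beta_a|\le\omega_{\mathcal M}/2$. Lemma A.3 yields the upper bound.

For the lower bound, take the indistinguishable models $F^\pm$ and their mechanisms from Section A.3. In each class, the two mechanisms share $G(\cdot\mid\boldsymbol\infty)$. Assign the plus model to one arm $a^*$ and the minus model to all others, independently of $X$.

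The learner's input has the same law for every $a^*$. So some $a^*$ has $E\hat p_{a^*}(X)\le1/(K+1)$. Against the constant rule $a^*$, the expected regret is at least
$$\frac K{K+1}\{F^+(\boldsymbol\infty)-F^-(\boldsymbol\infty)\}.$$
The difference in braces equals $\omega_{\mathcal M}$ for IND and ANY, and it approaches $\omega_{\mathcal M}$ for CAR. ∎

**Proof of Theorem 5.6(i).** Fix an arm and a vector $\tau$. Let $\hat{\mathsf R}_i$ be the recensoring operator of fold $i$. Let $\hat U_b$ and $\hat\Gamma$ be the resulting versions of $\mathsf L_b\cdots\mathsf L_1f$ and (1).

All these operators commute, because $(\tau^c)^{c'}=\tau^{\min(c,c')}$. Hence
$$\hat U_b-U_b=\sum_{\emptyset\ne J\subseteq\{1,\dots,b\}}\Big\{\prod_{i\in J}\frac mi(\hat{\mathsf R}_i-\mathsf R)\Big\}h_J,\qquad h_J=\Big\{\prod_{i\le b,\ i\notin J}\mathsf L_i\Big\}f .$$
Apply the factors of $h_J$ in increasing order of $i$. The $s$th factor has index at least $s$. By (8) and induction, after $s$ factors we have a convex combination of $U_0,\dots,U_s$. Therefore $0\le h_J\le1$.

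The terms for different $J$ are orthogonal, because each is centered in every fold that it involves. For fixed $J$, the variable $\prod_{i\in J}(\hat{\mathsf R}_i-\mathsf R)h_J(\tau)$ is an average of $\prod_{i\in J}N_i$ orthogonal terms. Each of them is a kernel bounded by one and then centered in every argument, so its second moment is at most one.

Since $N_i\ge N/(4i^2)$ and $4bm^2\le N$,
$$E\{\hat U_b(\tau)-U_b(\tau)\}^2\le\prod_{i\le b}\Big(1+\frac{m^2}{i^2N_i}\Big)-1\le e^{4bm^2/N}-1\le\frac{8bm^2}N .$$
Minkowski's inequality gives
$$\|\hat\Gamma(\tau)-\Gamma_{\rm IND}(\tau)\|_{L^2}\le2\sqrt{8/N}\ m\sum_{b=1}^{m-1}\sqrt b\,|w_b| .$$

The sum is $O(1/m)$. Indeed, $|w_b|\le\binom{m-1}b^{-1}$ shows that the terms $b=1,2$ are $O(1/m)$, and that each term with $3\le b\le m-4$ is $O(m^{-5/2})$. For $b\ge m-3$, the binomial tail in $w_b$ is $O(m^22^{-m})$. Thus the $L^2$ error is at most a universal constant times $N^{-1/2}$, uniformly in $\tau$.

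Apply Lemma A.3 conditionally on the held-out vectors, and then average over them. By Theorem 5.2, the expected excess of $|\beta_a|$ over $2^{-m}$ is $O(N^{-1/2})$. Also $E\psi_a^2=O(1/\kappa)$. The claim follows. ∎

**Proof of Theorem 5.6(ii).** Fix $(x,a)$, and let $\hat{\mathsf R}$ and $\hat\Gamma$ be built from $\hat G$. Independent censoring and (3) give
$$\beta_a(x)=(F-\lambda\hat F)(\mathsf R\hat\Gamma-f).$$
Theorem 5.2, applied to $\hat G$, gives $|\hat{\mathsf R}\hat\Gamma-f|\le2^{-m}$ and $|\hat\Gamma|\le1$. In particular, $|(\mathsf R-\hat{\mathsf R})\hat\Gamma|\le\|G-\hat G\|_1$.

Next, write $\hat\Gamma$ as a linear combination of the functions $\hat{\mathsf R}^kf$, and let $M_m$ be the sum of the absolute coefficients. Each map $c\mapsto\hat{\mathsf R}^kf(\tau^c)$ is an average of indicators $I(c<\sigma)$, where $\sigma$ is $\tau$ recensored $k$ times. Together with the previous bound, this shows $|(\mathsf R-\hat{\mathsf R})\hat\Gamma|\le\rho_a(x)$. Hence
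$$|\beta_a(x)|\le\gamma\{2^{-m}+\rho_a(x)\}.$$
Since $|\psi_a|\le1+2/\kappa$, Lemma A.3 gives the upper bound.

For the lower bound, use the parity laws $F^\pm$ and their mechanism, and take $\hat F=(F^++F^-)/2$. For $\gamma\le1$, the two measures $\hat F\pm\frac\gamma2(F^+-F^-)$ are probability laws at distance $\gamma$ from $\hat F$. They have the same record law, and their survival probabilities differ by $\gamma2^{1-m}$. The lower-bound argument for Theorem 5.5 now applies unchanged. ∎
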